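# THE EXACT LIMIT OF TRANSFER IN LARGE DIMENSIONAL MULTI-TASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large dimensional analyses of multitask support vector machines evaluate the error on a target task when the source tasks are given. How small can this error be if the sources, too, can be chosen?

We answer this question for Gaussian mixtures with a common covariance in dimension $p$. Over all choices of $o(p)$ sources, sample sizes and hyperparameters, the best error of the least squares machine is given by the projection of the Bayes spectral filter onto the cone of Stieltjes functions. The order $o(p)$ is sharp. With a fixed number of tasks, the hinge and logistic losses obey the same limit. The limit binds only the target's own hyperplane: the hyperplane of an *unrelated* task can approach the Bayes risk on the target, even when that risk is near zero and the limit is near chance level.

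***Index Terms***: Multitask learning, random matrices, Stieltjes functions, Bayes risk.

## 1. INTRODUCTION

Regularized multitask learning (MTL) fits one hyperplane per task and ties the hyperplanes together by a quadratic penalty [2, 3]. Tiomoko, Louart and Couillet [1] derived the large dimensional error of its least squares version (MTL-LSSVM). They argue that a very large or very easy source, aligned with the target, makes the target much easier. This raises the question of how far the best possible sources can take a given target.

Later works optimize the labels [4], treat regression [5], and allow convex losses on isotropic data [6]. In all of them, the number of tasks and their statistics are fixed before the dimension grows. For identity covariance, the Bayes risk is derived in [7] and matched by the algorithm of [8], and unrelated tasks are then useless. For one task with covariance $\Sigma$, convex losses act through a single resolvent $(\lambda I+\theta\Sigma)^{-1}$ [9]. It is also known that unrelated data can act as a regularizer [10, 11], and optimality among spectral filters has been studied for self-distillation [12]. To our knowledge, the optimum over source tasks has not been determined.

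This article computes that optimum. The lower bound must hold for growing numbers of tasks, arbitrary means and vanishing regularization, which the deterministic equivalents of [1, 4] do not cover. We replace them by an inequality that involves no fixed-point equation. Its proof combines leave-one-feature-out [13] with a random deletion in the spirit of pinning [14]. The matching construction borrows Foster's partial fraction synthesis of electrical networks [15].

Section 2 describes the model. Section 3 proves the limit, attains it and extends it to other losses. Section 4 evaluates it in two examples.

**Notation.** $e_i$ is a canonical basis vector, $\oplus$ is the block diagonal sum, $\|w\|_\Sigma^2=w^{\sf T}\Sigma w$, and $\mathcal Q$ is the standard Gaussian tail function. Constants $C$ may change from line to line. We use Gaussian concentration, the standard singular value bounds for Gaussian matrices, and the Hanson–Wright inequality [16]: for $\xi\sim\mathcal N(0,I)$,
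$$\mathbb P\big(|\xi^{\sf T}A\xi-\operatorname{tr}A|>t\big)\le 2e^{-\min(t^2/\|A\|_F^2,\ t/\|A\|)/C}.$$

## 2. SETTING AND ASSUMPTIONS

Task $i\in\{1,\dots,k\}$ has data $X_i\in\mathbb R^{p\times n_i}$ and balanced labels $y_i\in\{\pm1\}^{n_i}$. Task 1 is the target and the others are sources. MTL-LSSVM minimizes, over $W=[\omega_1,\dots,\omega_k]$ and $b\in\mathbb R^k$,
$$\frac12\operatorname{tr}(W\Omega W^{\sf T})+\frac\gamma2\sum_{i=1}^k\|t_iy_i-X_i^{\sf T}\omega_i-b_i\mathbb 1\|^2. \tag{1}$$
Here $\Omega\succ0$ is a $k\times k$ coupling matrix, $\gamma>0$, and the $t_i\in\mathbb R$ rescale the labels as in [4]. A *star* coupling has the form
$$\operatorname{tr}(W\Omega W^{\sf T})=\min_{\omega_0}\ \lambda_0\|\omega_0\|^2+\sum_{i=1}^k\lambda_i\|\omega_i-\omega_0\|^2 .$$
The algorithm of [1] is the star with $\lambda_0=1$, $\lambda_i=\lambda/k$ and $t_i=1$.

**Assumption 1 (Data).** *$X_i=\mu_iy_i^{\sf T}+\Sigma^{1/2}Z_i$, where the $Z_i$ are independent standard Gaussian matrices. The source means $\mu_2,\dots,\mu_k$ are deterministic.*

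The algorithm is rotation equivariant, so we take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$.

**Assumption 2 (Target).** *The $\sigma_j$ lie in a fixed interval $\mathcal I=[s_-,s_+]\subset(0,\infty)$, their empirical distribution converges to $\rho$, and $p/n_1\to c\in(0,\infty)$. Moreover,*
$$\mu_1=m+\eta,\qquad \eta\sim\mathcal N(0,\phi(\Sigma)/p),$$
*where $\eta$ is independent of the $Z_i$, $\phi$ is continuous and positive on $\mathcal I$, and $m$ is deterministic with $m^{\sf T}\Sigma^{-1}m\to\beta^2<\infty$.*

Thus $m$ is the part of the target that sources may share, and $\eta$ is specific to it, like the orthogonal component in [1, Sec. 4.1]. When $m=0$, all sources are unrelated to the target. A *design* is a deterministic choice of $k$, $\Omega$, $\gamma$, $(t_i)$ and $(\mu_i,n_i)_{i\ge2}$. It may depend on $p,n_1,\Sigma,\phi$ and $m$, and no bound is placed on any of its parameters.

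Let $\mathcal E(\omega,b)$ be the test error of $\operatorname{sign}(\omega^{\sf T}x+b)$ on the target. Set $R(\omega)=(\omega^{\sf T}\mu_1)_+/\|\omega\|_\Sigma$, with $R(0)=0$. Then $\mathcal E(\omega,b)\ge\mathcal Q(R(\omega))$, with equality if $b=0$ and $R(\omega)>0$.

Write $\hat\mu_i=X_iy_i/n_i$, $\zeta=\hat\mu_1-m$ and $\gamma_i=\gamma n_i$. Let $Y_i=\sqrt\gamma Z_iP_i$, where $P_i$ projects onto $\{\mathbb 1,y_i\}^\perp$, and define
$$H=\Omega\otimes I_p+\bigoplus_{i}\Sigma^{1/2}Y_iY_i^{\sf T}\Sigma^{1/2},\qquad L=0\oplus\bigoplus_{i\ge2}\gamma_i\hat\mu_i\hat\mu_i^{\sf T}.$$
After eliminating $b$, the normal equations of (1) read
$$\operatorname{vec}W=\mathbf u+\theta\,(H+L)^{-1}(e_1\otimes\hat\mu_1),\qquad\theta=\gamma_1(t_1-\hat\mu_1^{\sf T}\omega_1), \tag{2}$$
with $\mathbf u=(H+L)^{-1}(0,\gamma_2t_2\hat\mu_2,\dots,\gamma_kt_k\hat\mu_k)$. Let $u$ be the first block of $\mathbf u$, and $G$ the first $p\times p$ diagonal block of $(H+L)^{-1}$. Then
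$$\omega_1=u+\theta Gm+\theta G\zeta. \tag{3}$$
Since $Z_1y_1$ and $Z_1P_1$ are independent, $(H,L,\mathbf u)$ is independent of $(\eta,\zeta)$.

## 3. MAIN RESULTS

### 3.1. The limit of transfer for MTL-LSSVM

The cone of *Stieltjes functions* on $(0,\infty)$ is
$$\mathcal S=\Big\{g(s)=\int_{[0,1]}\frac{\nu(dx)}{1-x+xs}:\ \nu\text{ a finite nonnegative measure}\Big\}.$$
For $g\in\mathcal S$, $g$ is nonincreasing and $sg(s)$ is nondecreasing. The set $\{g\in\mathcal S:g(1)\le1\}$ is compact in $C(\mathcal I)$, and it follows that $\mathcal S$ is closed in $L^2(\rho)$. Diagonalizing $\Omega^{-1/2}D\Omega^{-1/2}$ shows that
$$s\mapsto[(\Omega+sD)^{-1}]_{11}\ \text{ belongs to }\mathcal S\quad\text{for all }\Omega\succ0,\ D\succeq0. \tag{4}$$

Define an inner product and the *Bayes filter* $f$ by
$$\langle g,g'\rangle=\int g(s)g'(s)\,s(\phi(s)+cs)\,\rho(ds),\qquad f(s)=\frac{\phi(s)}{s(\phi(s)+cs)}.$$
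Let $g_*\in\mathcal S$ be the projection of $f$ onto $\mathcal S$ for the associated norm $\|\cdot\|_\rho$, and set
$$R_B^2=\beta^2+\|f\|_\rho^2,\qquad R_S^2=\beta^2+\|g_*\|_\rho^2=R_B^2-\operatorname{dist}(f,\mathcal S)^2 .$$

To a continuous filter $g$ we associate
$$w_g=\Sigma^{-1}m+g(\Sigma)\zeta,\qquad r_g=\mu_1-\Sigma w_g=\eta-\Sigma g(\Sigma)\zeta,\qquad \psi_g=\phi-s(\phi+cs)g.$$
Then $p\,\mathbb E[\zeta r_g^{\sf T}]=\psi_g(\Sigma)+o(1)$ in operator norm. Moreover, in probability,
$$\|w_g\|_\Sigma^2\to\beta^2+\|g\|_\rho^2,\qquad 2w_g^{\sf T}\mu_1-\|w_g\|_\Sigma^2\to R_B^2-\|f-g\|_\rho^2. \tag{5}$$

The posterior law of $\mu_1$ is Gaussian, with mean $\Sigma w_f+o_P(1)$ and covariance of norm $O(1/p)$. Hence $\mathcal Q(R_B)$ is the limiting Bayes risk of a learner who knows $\Sigma,\phi$ and $m$.

Call $\psi\in C(\mathcal I)$ *polar* if $\int\psi g\,d\rho\le0$ for all $g\in\mathcal S$. The function $\psi_{g_*}$ is polar, because $\int\psi_{g_*}g\,d\rho=\langle f-g_*,g\rangle$. The next lemma shows that $G$ obeys the same inequalities in every design.

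**Lemma 1 (Uniform Stieltjes inequality).** *Let $T(\tau)=\tau G(I+\tau G)^{-1}$. For polar $\psi$ and $\varepsilon>0$, there is a constant $K$, independent of $p$ and of the design, such that*
$$\mathbb P\Big(\sup_{\tau>0}\frac1p\operatorname{tr}\psi(\Sigma)T(\tau)>\varepsilon\Big)\le Ke^{-p/(Kk)}.$$

*Proof.* We may assume $|\psi|\le1$ and $\varepsilon\le1/2$, and prove the bound with threshold $15\varepsilon$. Let $q=\lfloor\varepsilon p/k\rfloor$. By enlarging $K$, we may assume that $q$ exceeds any fixed constant.

Put $\Omega_\tau=\Omega+\tau e_1e_1^{\sf T}$. The matrix $T(\tau)/\tau=(G^{-1}+\tau I)^{-1}$ is what $G$ becomes when $\Omega$ is replaced by $\Omega_\tau$, and $0\preceq T\preceq I$. Dropping $L$ therefore changes $T$ by a matrix of rank at most $k$ and norm at most one. This changes the normalized trace by at most $k/p\le\varepsilon$. We thus take $L=0$ and threshold $14\varepsilon$.

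*Step 1: deleting features.* Draw a uniform $q$-subset $J$ of the features, independently of the data. For $j\in J$, let $T^{(j)}$ be the matrix $T$ computed after deleting the features $J\setminus\{j\}$ from all tasks, padded with zeros.

The inverse of a positive definite matrix exceeds the padded inverse of a principal submatrix by a nonnegative matrix whose rank is the number of deleted indices. Hence $0\preceq T-T^{(j)}\preceq I$, and this difference has rank at most $kq$. Given $J\setminus\{j\}$, the index $j$ is uniform among the remaining features. So, for fixed data and $\tau$,
$$\mathbb E_J\,\frac1q\sum_{j\in J}\big(T_{jj}-T^{(j)}_{jj}\big)\le\frac{kq}{p-q}\le2\varepsilon. \tag{6}$$

Let $B_j\in\mathbb R^{k\times\sum_in_i}$ be block diagonal, with the $j$th rows of $Y_1,\dots,Y_k$ as blocks. The $B_j$ are i.i.d. The Schur complement and Woodbury formulas give $T_{jj}^{(j)}(\tau)=F_j(\sigma_j,\tau)$, where
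$$F_j(s,\tau)=\tau\big[(\Omega_\tau+sB_jM_\tau B_j^{\sf T})^{-1}\big]_{11},\qquad M_\tau=\Big(I+\sum_{l\notin J}\sigma_lB_l^{\sf T}\Omega_\tau^{-1}B_l\Big)^{-1}.$$
Given $J$ and $(B_l)_{l\notin J}$, the functions $F_j$, $j\in J$, are i.i.d. with values in $[0,1]$. Let $\bar F$ be their conditional mean. By (4), $\bar F(\cdot,\tau)\in\mathcal S$ for every $\tau$.

*Step 2: concentration uniformly in $\tau$.* Keep this conditioning and let
$$\Delta(\tau)=\frac1q\sum_{j\in J}\psi(\sigma_j)\,(F_j-\bar F)(\sigma_j,\tau).$$
As a diagonal entry of $T^{(j)}(\tau)$, $F_j(\sigma_j,\tau)$ increases continuously from 0 to 1 with $\tau$. Split $[0,\infty]$ into $\lceil1/\varepsilon\rceil$ intervals on each of which $q^{-1}\sum_J\bar F(\sigma_j,\cdot)$ increases by at most $\varepsilon$.

Consider separately the contributions of the positive and negative parts of $\psi$ to $\Delta$. By monotonicity, each is bounded in absolute value by $\varepsilon$ plus its largest absolute value at the endpoints. Hoeffding's inequality at the endpoints gives
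$$\mathbb P\big(\sup_\tau|\Delta(\tau)|>4\varepsilon\big)\le4\lceil1/\varepsilon\rceil e^{-2q\varepsilon^2}. \tag{7}$$

*Step 3: returning to the trace.* Fix data and $\tau$ for which $p^{-1}\operatorname{tr}\psi(\Sigma)T>14\varepsilon$. Consider three events concerning $J$:

1. $q^{-1}\sum_J\psi(\sigma_j)T_{jj}>13\varepsilon$.
2. $q^{-1}\sum_J(T_{jj}-T_{jj}^{(j)})\le8\varepsilon$.
3. $q^{-1}\sum_J\psi(\sigma_j)g(\sigma_j)\le\varepsilon$ for all $g\in\mathcal S$ with $g(1)\le1$.

The first fails with probability at most $1/(q\varepsilon^2)$, by Chebyshev's inequality. The second fails with probability at most $1/4$, by (6). The third fails with probability tending to zero as $q\to\infty$: the sampled empirical measure tends to $\rho$, the test functions form a compact set, and $\psi$ is polar.

For large $q$, all three hold with probability at least $1/2$, and together they imply $\Delta(\tau)>4\varepsilon$. The probability of such data is therefore at most twice the bound (7). ∎

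We can now bound the error of every design.

**Theorem 1 (Limit of transfer).** *Under Assumptions 1–2, for each $\varepsilon>0$ there is $K$ such that, for every $p$ and every design,*
$$\mathbb P\Big(\inf_b\mathcal E(\omega_1,b)\le\mathcal Q(R_S)-\varepsilon\Big)\le Ke^{-p/(Kk)}.$$

*Proof.* Fix a small $\delta>0$ and let $q=\lceil\delta^2p\rceil$. We may assume $p$ large. In this proof, $C$ depends neither on $\delta$ nor on the design. Each estimate holds outside an event of probability at most $Ke^{-p/(Kk)}$, with $K$ depending on $\delta$.

Condition on $(u,G)$. Let $\alpha_1\ge\dots\ge\alpha_p>0$ be the eigenvalues of $G$, and define the scale
$$N^2=\frac1p\sum_l\min(\alpha_l,\alpha_q)^2,\qquad\text{so that }\alpha_q\le N/\delta.$$

Let $\Pi_0$ project onto $\{u,Gm\}^\perp$. By (3), $\|\omega_1\|\ge|\theta|\,\|\Pi_0G\zeta\|$. By interlacing of singular values, $\|\Pi_0G\zeta\|^2$ stochastically dominates
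$$\frac1{Cp}\sum_{l\ge3}\min(\alpha_l,\alpha_q)^2\xi_l^2,\qquad\xi\sim\mathcal N(0,I).$$
No weight in this sum exceeds a fraction $1/(q-2)$ of the total. By Hanson–Wright the sum is at least half its mean, and so
$$|\theta|N\le C\|\omega_1\|. \tag{8}$$

Now let $\Pi$ project onto the orthogonal complement of $u$, $Gm$ and the top $q$ eigenvectors of $G$. For $g\in\{0,g_*\}$,
$$r_g^{\sf T}\omega_1=r_g^{\sf T}(I-\Pi)\omega_1+\theta\,r_g^{\sf T}\Pi G\zeta. \tag{9}$$
Since $I-\Pi$ has rank at most $q+2$, we have $\|(I-\Pi)r_g\|\le C\delta$. Since $\|\Pi G\|\le N/\delta$ and $\|\Pi G\|_F^2\le pN^2$, Hanson–Wright gives
$$\Big|r_g^{\sf T}\Pi G\zeta-\frac1p\operatorname{tr}\Pi G\psi_g(\Sigma)\Big|\le C\delta N.$$

Take $\tau=\delta/N$ and write
$$\Pi G=\tau^{-1}T(\tau)-\tau^{-1}(I-\Pi)T(\tau)+\tau\,\Pi G^2(I+\tau G)^{-1}.$$
The last two terms have nuclear norms at most $(q+2)/\tau$ and $\tau pN^2$. Both are at most $C\delta pN$. Substituting in (9) and using (8),
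$$r_g^{\sf T}\omega_1\le\frac{\theta N}{\delta}\cdot\frac1p\operatorname{tr}\psi_g(\Sigma)T(\tau)+C\delta\|\omega_1\|.$$

If $\theta<0$, choose $g=0$. Then $\psi_g=\phi>0$ and the first term is nonpositive. If $\theta\ge0$, choose $g=g_*$ and apply Lemma 1 with threshold $\delta^2$, followed by (8). In both cases $r_g^{\sf T}\omega_1\le C\delta\|\omega_1\|$.

Gaussian concentration gives $\|w_g\|_\Sigma\le R_S+\delta$ for both choices. By Cauchy–Schwarz,
$$\omega_1^{\sf T}\mu_1=\omega_1^{\sf T}\Sigma w_g+r_g^{\sf T}\omega_1\le(R_S+C\delta)\|\omega_1\|_\Sigma. \tag{10}$$
Taking $\delta$ small concludes the proof. ∎

When $k=o(p)$, a union bound shows that the limit survives selection among $e^{o(p/k)}$ designs, even by an oracle who knows $\mu_1$.

### 3.2. Attaining the limit and passing it

The constructions use large sources and a lightly weighted target. Fix $k$, $\Omega$ and $D=\operatorname{diag}(0,d_2,\dots,d_k)$ with $d_i>0$, and set $\Gamma(s)=(\Omega+sD)^{-1}$. For a small fixed $\delta>0$, take
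$$\gamma=\delta/n_1,\qquad t_1=1,\qquad n_i\sim d_in_1/\delta\quad(i\ge2).$$

**Lemma 2 (Large sources).** *Let $j$ satisfy $\Gamma_{j2}>0$ on $\mathcal I$, and let $g=\Gamma_{j1}$. Complete the design in either of two ways:*

*(i) $t_i=\delta^{3/4}$ for $i\ge2$, $\mu_i=0$ for $i\ge3$, and $\mu_2=\delta^{1/4}v/d_2$, where $v=\Gamma_{j2}(\Sigma)^{-1}(\Sigma^{-1}-g(\Sigma))m$.*

*(ii) When $m=0$: $t_i=1$ and $\|\mu_i\|\to\infty$ for $i\ge2$.*

*Then $\|\omega_j/\delta-w_g\|\le C\delta^{1/4}$ with probability tending to one, where $C$ does not depend on $\delta$.*

*Proof.* For $i\ge2$ we have $p/n_i=O(\delta)$. So, with probability tending to one,
$$\|H-\Omega\otimes I-D\otimes\Sigma\|\le C\sqrt\delta,\qquad\|\hat\mu_i-\mu_i\|\le C\sqrt\delta\quad(i\ge2).$$

In case (i), $\|L\|\le C\sqrt\delta$, and $\gamma_it_i\hat\mu_i/\delta$ is within $C\delta^{1/4}$ of $v$ for $i=2$ and of $0$ for $i\ge3$. Thus the $j$th block of $\mathbf u/\delta$ is within $C\delta^{1/4}$ of $\Gamma_{j2}(\Sigma)v$.

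In case (ii), $\mathbf u$ minimizes $\mathbf x^{\sf T}H\mathbf x+\sum_{i\ge2}\gamma_i(1-\hat\mu_i^{\sf T}x_i)^2$. Testing $x_1=0$ and $x_i=\hat\mu_i/\|\hat\mu_i\|^2$ shows that $\|\mathbf u\|\to0$. The matrix $(H+L)^{-1}-H^{-1}$ has bounded rank and norm and is independent of $\hat\mu_1=\zeta$. Its product with $e_1\otimes\zeta$ therefore tends to zero.

In both cases, $\theta=\delta(1-\hat\mu_1^{\sf T}u)/(1+\delta\hat\mu_1^{\sf T}G\hat\mu_1)=\delta+O(\delta^2)$. The second term of (2) thus contributes $g(\Sigma)\hat\mu_1+O(\sqrt\delta)$ to $\omega_j/\delta$. Adding the two terms gives $w_g$, up to the stated error. ∎

The fitted bias is $b_j=-\omega_j^{\sf T}\Sigma^{1/2}Z_j\mathbb 1/n_j$, and $Z_j\mathbb 1$ is independent of $W$. Hence $b_j/\|\omega_j\|_\Sigma\to0$ in probability. Also, $R(w)^2\ge2w^{\sf T}\mu_1-\|w\|_\Sigma^2$ for every $w$. Lemma 2 and (5) therefore give, with probability tending to one,
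$$R(\omega_j)^2\ge R_B^2-\|f-\Gamma_{j1}\|_\rho^2-C\delta^{1/4}. \tag{11}$$

**Theorem 2 (Sharpness).** *Under Assumptions 1–2, each of the following bounds holds with probability tending to one.*

*(a) For each $\varepsilon>0$, some star design with $k$ fixed and $n_i=O(p)$ has $\mathcal E(\omega_1,b_1)\le\mathcal Q(R_S)+\varepsilon$.*

*(b) For each $\varepsilon>0$, some design with $k$ fixed and $n_i=O(p)$ has $\mathcal E(\omega_2,b_2)\le\mathcal Q(R_B)+\varepsilon$.*

*(c) If $R_S<R_B$, then for each $\kappa>0$ there are $\varepsilon>0$ and a star design with $k\le\kappa p$ such that $\mathcal E(\omega_1,b_1)\le\mathcal Q(R_S)-\varepsilon$.*

*When $m=0$, all sources in (a) and (b) have zero means, so their labels carry no information.*

*Proof.* We use Lemma 2(i) throughout.

(a) For a star, put $z_i=\lambda_i/d_i$. Solving $(\Omega+sD)x=e_1$ gives
$$\Gamma_{11}=\frac1{\lambda_1}+\frac1h,\qquad\Gamma_{i1}=\frac{z_i}{(s+z_i)h}\quad(i\ge2),\qquad h(s)=\lambda_0+\sum_{i\ge2}\frac{\lambda_is}{s+z_i}. \tag{12}$$
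Approximate $g_*$ uniformly on $\mathcal I$ by $g=a_0+\sum_{l=1}^qa_l/(s+s_l)$, with $q\ge1$, positive coefficients and distinct $s_l>0$. Choose $\lambda_1$ with $1/\lambda_1<\min(a_0,\min_{\mathcal I}f)$.

The function $g-1/\lambda_1$ has negative derivative away from its poles, and a positive limit at infinity. It therefore has $q$ simple negative zeros $-z_2,\dots,-z_{q+1}$, one to the left of each pole. Its reciprocal has negative residues there, is finite at infinity, and is positive at $0$. By partial fractions, this reciprocal is a function $h$ as in (12), with positive $\lambda_0,\lambda_2,\dots,\lambda_{q+1}$. Then $\Gamma_{11}=g$ and $\Gamma_{12}>0$, and (11) applies.

(b) The real span of the functions $1/(s+z)$, $z>0$, is dense in $C(\mathcal I)$. Indeed, differentiating in $z$ shows that its closure contains all positive powers of $1/(s+1)$, and Stone–Weierstrass applies. Approximate $f$ by $g=\sum_{l=1}^qa_l/(s+s_l)$, with real $a_l$ and $s_l>0$.

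Take an orthonormal basis $(o_l)$ of $\mathbb R^q$ whose first coordinates all equal $q^{-1/2}$. Set
$$B=\sum_ls_lo_lo_l^{\sf T},\qquad x=\sqrt q\sum_la_lo_l,\qquad\Omega=\begin{pmatrix}1&-x^{\sf T}\\-x&B+xx^{\sf T}\end{pmatrix}\succ0,\qquad d_i=1.$$
Block inversion gives $\Gamma_{21}=e_1^{\sf T}(B+sI)^{-1}x=g$. Since $\Gamma_{22}>0$, (11) applies with $j=2$.

(c) We have $\langle f-g_*,g_*\rangle=0$ and $\|f-g_*\|_\rho>0$. Also $g_*>0$, because $\langle f,1\rangle>0$. Hence, for some $\varepsilon_0>0$, the relatively open set $A=\{g_*>f+2\varepsilon_0\}$ has $\rho(A)>0$. Let $\kappa'=\min(\kappa,\rho(A))/2$, and choose a set $J$ of $\lfloor\kappa'p\rfloor$ features with $\sigma_j\in A$.

Start from the design in (a), with $\|g-g_*\|_\infty\le\varepsilon_0$. For $j\in J$, define bounded numbers $\pi_j>0$ by
$$\frac1{\lambda_1}+\frac1{h(\sigma_j)+\pi_j}=f(\sigma_j).$$
For each such $j$, add a source with two samples, label scale $0$, star weight $1/\delta$ and mean $\sqrt{\pi_j/(2\gamma)}\,e_j$. Minimizing over its hyperplane and bias leaves the cost
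$$\frac{(x_j^{\sf T}\omega_0)^2}{2(1+\delta\|x_j\|^2)},\qquad x_j\sim\mathcal N(\sqrt{\pi_j}\,e_j,\gamma\Sigma).$$
Since $\gamma p=O(\delta)$, the matrix $[x_j]_{j\in J}$ is within $C\sqrt\delta$ of its mean in operator norm. The added quadratic form is thus within $C\sqrt\delta$, in operator norm, of $\frac12\sum_J\pi_j(e_j^{\sf T}\omega_0)^2$.

The proof of Lemma 2(i) now applies feature by feature, with $\lambda_0+\pi_j$ replacing $\lambda_0$ for $j\in J$, including in the definition of $v$. This replaces $g(\sigma_j)$ by $f(\sigma_j)$ on $J$, which increases the bound (11) by at least $\kappa'\varepsilon_0^2cs_-^2$. The gain depends on neither $g$ nor $\delta$, so it suffices to take $g$ close to $g_*$ and then $\delta$ small. ∎

### 3.3. Other convex losses

Replace the second term of (1) by
$$\sum_{i=1}^k\frac1{n_i}\sum_{l=1}^{n_i}\ell_i\big(y_{il}(x_{il}^{\sf T}\omega_i+b_i)\big),$$
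where $x_{il}$ is the $l$th column of $X_i$. The $\ell_i$ are fixed, nonnegative, convex and Lipschitz, and $\ell_1$ has a negative derivative at $0$. This covers logistic regression and the multitask SVM of [2].

**Theorem 3.** *Under Assumptions 1–2, let $k$ and $\Omega$ be fixed, $\liminf n_i/p>0$, and $\|\mu_i\|=O(1)$ for $i\ge2$. Then $\inf_b\mathcal E(\omega_1,b)\ge\mathcal Q(R_S)-o_P(1)$.*

*Proof.* Minimizing over $b_i$ turns the $i$th loss into $\mathcal L_i(X_i^{\sf T}\omega_i)$, where $\mathcal L_i$ is nonnegative, convex and $C/\sqrt{n_i}$-Lipschitz. Comparison with $W=0$ gives $\|W\|_F\le C_0$.

Write $X_i=m_iy_i^{\sf T}+\Sigma^{1/2}\tilde Z_i$. For the sources, $m_i=\mu_i$ and $\tilde Z_i=Z_i$. For the target, $m_1=\hat\mu_1$ and $\tilde Z_1=Z_1(I-y_1y_1^{\sf T}/n_1)$. Condition on $(\eta,\zeta)$, which is independent of the $\tilde Z_i$ and bounded with probability tending to one.

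*Step 1: reducing the dimension.* In the noise terms, replace $\Sigma$ by the matrix $\Sigma'$ obtained by rounding the $\sigma_j$ to a uniform grid of $\lceil\sqrt p\rceil$ points of $\mathcal I$. Since $\|Z_i\|=O_P(\sqrt{n_i})$, the objective changes by $o_P(1)$ uniformly on the ball of radius $C_0$. By strong convexity, the minimizer changes by $o_P(1)$.

Let $V$ be the smallest $\Sigma'$-invariant subspace containing $m,\eta,\zeta,\mu_2,\dots,\mu_k$. Its dimension is $O(\sqrt p)$. The projection of $W$ onto $V^k$ minimizes $\frac12\operatorname{tr}(U\Omega U^{\sf T})+\Psi(U)$ over $U=[u_1,\dots,u_k]\in V^k$, where
$$\Psi(U)=\min_{\substack{W'\in(V^\perp)^k\\\|W'\|_F\le C_0}}\ \frac12\operatorname{tr}(W'\Omega W'^{\sf T})+\sum_i\mathcal L_i\big((m_i^{\sf T}u_i)y_i+\tilde Z_i^{\sf T}\Sigma'^{1/2}(u_i+\omega_i')\big).$$
On the ball, $\Psi(U)$ is $C/\sqrt p$-Lipschitz in the Gaussian entries. With probability tending to one, it is also $C$-Lipschitz in $U$. Gaussian concentration on a net of size $e^{O(\sqrt p)}$ gives $\sup|\Psi-\mathbb E\Psi|=o_P(1)$ there. So the projection of $W$ is within $o_P(1)$ of the minimizer $U^*$ of $\frac12\operatorname{tr}(U\Omega U^{\sf T})+\mathbb E\Psi(U)$, which also lies in the ball.

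*Step 2: the form of $U^*$.* The actions of $\tilde Z_i^{\sf T}$ on $V$ and on $V^\perp$ are independent. We may therefore replace $\tilde Z_i^{\sf T}\Sigma'^{1/2}u_i$ by $z_i\xi_i$, where $z_i=\|u_i\|_{\Sigma'}$ and $\xi_i$ is an independent copy of a row of $\tilde Z_i$. Thus
$$\mathbb E\Psi(U)=\Phi\big((m_i^{\sf T}u_i)_i,(z_i)_i\big),$$
where $\Phi:\mathbb R^{2k}\to\mathbb R$ is convex, $C$-Lipschitz and even in each $z_i$. In particular, its subgradients have nonnegative $z_i$-component wherever $z_i>0$.

If $u_1^*=0$, the estimate (13) below holds with $\theta_1=0$. Otherwise, discard the indices with $u_i^*=0$ and restrict $\Omega$ accordingly. The optimality condition in the remaining columns is
$$U^*\Omega+\Sigma'U^*D=[\theta_im_i]_i,$$
with $D\succeq0$ diagonal and $|\theta_i|\le C$. Hence $u_1^*=\sum_i\theta_i\Gamma_{1i}(\Sigma')m_i$, where $\Gamma(s)=(\Omega+sD)^{-1}$.

Both $\|\Gamma(s)\|$ and $\|s\,\partial_s\Gamma(s)\|$ are at most $\|\Omega^{-1}\|$, so the entries of $\Gamma$ lie in a fixed compact subset of $C(\mathcal I)$. Remove the conditioning. Uniformly over $a$ in that set, $r_g^{\sf T}a(\Sigma)m_i$ tends in probability to $\int\psi_ga\,d\rho$ for $i=1$ and to $0$ for $i\ge2$. Since $r_g$ is within $o_P(1)$ of $V$,
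$$r_g^{\sf T}\omega_1=\theta_1\int\psi_g\Gamma_{11}\,d\rho+o_P(1),\qquad g\in\{0,g_*\}. \tag{13}$$
By (4), $\Gamma_{11}\in\mathcal S$. Choosing $g$ by the sign of $\theta_1$, as for (10), gives $\omega_1^{\sf T}\mu_1\le R_S\|\omega_1\|_\Sigma+o_P(1)$.

*Step 3: $\omega_1$ stays away from zero.* Let $\mathcal F(\omega_1)$ be the original objective minimized over all other variables. With probability tending to one, it is $C$-Lipschitz on the unit ball. At $\omega_1=0$, the bias $b_1=0$ is optimal, and the optimal source hyperplanes are independent of $\zeta$. Keeping these fixed gives
$$\mathcal F(t\zeta)-\mathcal F(0)\le t\,\ell_1'(0)\,\zeta^{\sf T}\hat\mu_1+o(t)+o_P(1).$$
The term $o(t)$ is uniform in $p$, because $\|X_1^{\sf T}\zeta\|^2\le Cn_1$ and $|\ell_1(x)-\ell_1(0)-\ell_1'(0)x|\le\varepsilon|x|+C_\varepsilon x^2$ for every $\varepsilon>0$.

Since $\zeta^{\sf T}\hat\mu_1\to\int(\phi+cs)\,d\rho>0$, a small fixed $t>0$ lowers $\mathcal F$ by a positive constant. Thus $\|\omega_1\|$ is bounded below with probability tending to one, and $R(\omega_1)\le R_S+o_P(1)$. ∎

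### 3.4. Discussion

Theorems 1 and 2(a) identify $\mathcal Q(R_S)$ as the optimal error over all designs with $o(p)$ tasks. The target's hyperplane can approach the Bayes risk if and only if $f$ agrees $\rho$-almost everywhere with a Stieltjes function. This always holds when $\Sigma=I_p$, which is why isotropic analyses do not see the limit.

The obstruction comes from (4). The target's data reach its own hyperplane through a diagonal entry of a resolvent, which is a positive mixture of ridge filters. They reach other hyperplanes through off-diagonal entries, where the mixture may be signed.

When $R_S<R_B$, finitely many sources exhaust the possible gain. Indeed, $x\mapsto\langle f-g_*,(1-x+xs)^{-1}\rangle$ is analytic near $[0,1]$ and nonpositive on it. It is not identically zero, by the density used in Theorem 2(b). Its integral against the measure $\nu$ of $g_*$ vanishes, so $\nu$ has finite support. The number of tasks in Theorem 2(a) can then be chosen independently of $\varepsilon$.

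## 4. EXAMPLES

### 4.1. Application to an isotropic target mean

Let $m=0$ and let $\phi$ be constant. Choose $a>0$ so that $\langle f-a/s,1/s\rangle=0$. For $g\in\mathcal S$,
$$\langle f-a/s,g\rangle=\int(sf-a)(sg)\,\frac{\phi+cs}{s}\,d\rho\le0$$
by Chebyshev's association inequality, since $sf-a$ is decreasing with weighted mean zero and $sg$ is nondecreasing. Thus $g_*=a/s$, and the limit is Fisher's rule with known covariance. With $\Lambda(x)=x^2/(x+c)$, the loss is a Jensen gap:
$$R_S^2=\Lambda\Big(\int\frac\phi s\,d\rho\Big),\qquad R_B^2=\int\Lambda\Big(\frac\phi s\Big)d\rho .$$
It is positive unless $\rho$ is a point mass.

Here the unmodified algorithm of [1] already produces a nearly Bayes optimal hyperplane. Use the easy unrelated sources of Lemma 2(ii), with labels $\pm1$ and all star weights equal to one. Take $k=M^2+2$, $z_2=\phi/c$, and $z_i=M$ for $i\ge3$. By (12), $h/M\to s$ and $M\Gamma_{21}\to f$ uniformly on $\mathcal I$ as $M\to\infty$. For large $M$ and then small $\delta$, the hyperplane of Task 2 classifies Task 1 with error arbitrarily close to $\mathcal Q(R_B)$.

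For instance, take $\phi=1$, $c=100$ and $\rho=0.1\,\delta_{0.01}+0.9\,\delta_1$. The target's own hyperplane cannot go below about $15.0\%$ error, while the unrelated one approaches $1.3\%$.

The gap can be almost total. For $\phi=1$, $c=\varepsilon^{-3/2}$ and $\rho=\varepsilon\delta_{1/c}+(1-\varepsilon)\delta_1$, we get $R_S^2\le4\sqrt\varepsilon$ and $R_B^2\ge1/(2\sqrt\varepsilon)$. As $\varepsilon\to0$, the two errors tend to $1/2$ and $0$.

### 4.2. Application to power law alignment

Let $\phi(s)=s^\alpha$, so that $1/f=s+cs^{2-\alpha}$, and let $\rho$ have infinite support. Then
$$R_S=R_B\quad\Longleftrightarrow\quad1\le\alpha\le2 .$$

For $0<a<1$, $s^a$ is a positive multiple of $\int_0^\infty\frac{s}{s+z}z^{a-1}dz$. So, for $1\le\alpha\le2$, $1/f$ is a uniform limit on $\mathcal I$ of functions $h$ from (12). Letting $\lambda_1\to\infty$ and using (4) gives $\operatorname{dist}(f,\mathcal S)=0$.

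For $\alpha<1$, $sf$ is strictly decreasing, so $f$ cannot agree with a member of $\mathcal S$ at two points. For $\alpha>2$, agreement on the support of $\rho$ would extend to $(0,\infty)$ by analyticity. This is impossible, because $f(0^+)=0$ while nonzero members of $\mathcal S$ are positive and nonincreasing.

## 5. CONCLUDING REMARKS

With $o(p)$ tasks, the best that MTL-LSSVM can do for a target is given by one projection onto a convex cone. The remaining gap to the Bayes risk is caused by classifying the target with its own hyperplane. Tuning procedures such as that of [1] could therefore also select which hyperplane to use.

The results assume Gaussian data with a common covariance. The attaining designs need large sources and depend on the model parameters, including $m$ and $\Sigma$ when $m\ne0$. It remains open to find the optimum under a fixed budget of source samples, to find it for $k\sim\kappa p$, and to make Theorem 3 as uniform as Theorem 1.
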